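\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\ew}{(e^{i\omega})}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On recovering missing values in a pathwise setting:
a proof by one Parseval identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Dokuchaev, $M=2m+1$ consecutive missing values of a
square-summable sequence can be recovered with arbitrarily small error if
its Z-transform is integrable against a weight $W(z^M)$, where $W$ is even,
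continuous away from $-1$, bounded away from zero, and not integrable. This
paper gives a shorter proof of the whole theorem, including uniform recovery
on uniformly degenerate classes and convergence for the original explicit
kernels. The proof solves one Parseval identity for the missing value.
Evenness is used but not stated in the original work, and it cannot simply
be dropped: for a measurable $W\ge0$, the corresponding class of complex
sequences is recoverable by real convolution kernels if and only if
$\min(W(z),W(\bar z))$ is not integrable.
\par
{\bf Key words}: missing values, pathwise recovery, spectrum degeneracy,
Z-transform, Kolmogorov's interpolator
\end{abstract}

\section{Introduction}
When some terms of a sequence are lost, information about its spectrum may
allow them to be restored from the other terms. For a stationary stochastic
sequence with spectral density $\phi$, the problem was settled by Kolmogorov
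\cite{K}: linear interpolation of one value has zero mean square error
exactly when
\begin{equation}
\int_{-\pi}^{\pi}\phi(\omega)^{-1}d\omega=+\infty. \label{Km}
\end{equation}
If the integral is finite, the best interpolator has transfer function
$1-\phi^{-1}/\av{\phi^{-1}}$, where $\av{\cdot}$ denotes the mean over the
circle. In time series analysis this interpolator is written in terms of
inverse autocorrelations; see \cite{PM}.

In the pathwise setting there is just one sequence, and the assumptions
concern its own Z-transform. Recovery for oversampled band-limited signals
was treated by Ferreira \cite{F}. Dokuchaev \cite{D17} considered summable
sequences whose Z-transform vanishes at a point together with some
derivatives. In \cite[Theorem 1]{D} he proved that $M=2m+1$ consecutive
values of a square-summable sequence are recoverable under a mild weighted
degeneracy of the spectrum at $M$ equally spaced points. A variant with
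stronger degeneracy at a single point was given in \cite{D18}.

The only proof of \cite[Theorem 1]{D} known to us is the original one. It
builds a transfer function from three pieces and tunes a cut-off so that
their contributions to the mean cancel. Two lemmas check that the resulting
kernel avoids the missing values. The error is then split over three
frequency regions, which are treated separately.

That argument is already elementary, but it can be reduced to one identity.
We write Parseval's formula for the sequence and a bounded test function
$V\ge0$, and solve it for the missing value. The resulting estimate avoids
the missing values by its very form, and its error is at most a weighted
average of the modulus of the Z-transform (Lemma \ref{lem}). Recoverability
and uniform recoverability follow when $V$ is a truncation of the weight: the
numerator of the average stays bounded while the denominator tends to
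infinity. This requires no tuned cut-off, shrinking neighbourhoods, or
partition of the frequencies. A second choice of $V$ gives the assertion
about the particular kernels of \cite{D}, and completes Theorem \ref{ThM}. We
also determine which weights give recoverable classes (Theorem \ref{ThN}).

The form of our estimate is not new. For $M=1$ it is Kolmogorov's
interpolator with $V$ in place of $\phi^{-1}$, and when $V$ is the indicator
of a spectrum gap it is the known band-limited formula; see
\cite[Remark 2]{D17}. The substitution $z\mapsto z^M$ comes from \cite{D}.
For the particular kernels of \cite{D}, our last step is the smallness of an
integral over shrinking arcs, as in \cite{D,D18}. The contribution here is to
derive the whole theorem from this classical formula.

\section{Some definitions and background}
We write $\T$ for the unit circle, $\Ind_A$ for the indicator of a set $A$,
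and $\ell_r$ for the usual spaces of complex sequences on $\ZZ$. For a
function $F$ of $z\in\T$, put
\[
\av{F}=\frac1{2\pi}\int_{-\pi}^{\pi}F\ew\,d\omega .
\]
We call $F$ \emph{even} if $F(\bar z)=F(z)$. The Z-transform
$X=\Z x\in L_2(\T)$ of $x\in\ell_2$ and its inverse are given by
\[
X(z)=\sum_{t\in\ZZ}x(t)z^{-t},\qquad x(t)=\av{Xz^t}.
\]
For $h,x\in\ell_2$, the series $(h\circ x)(t)=\sum_s h(s)x(t-s)$ converges
absolutely.

Fix an integer $m\ge0$ and put $M=2m+1$. The map $z\mapsto z^M$ preserves
Lebesgue measure on $\T$, so $\av{F(z^M)}=\av F$.

\subsection*{The recovery problem}
The values $x(t)$ with $|t|\le m$ are missing. Put
\[
\HH=\{h\in\ell_2:\ h\text{ is real},\ h(t)=0\text{ for }|t|\le2m\}.
\]
Two missing times differ by at most $2m$. Hence, for $h\in\HH$ and
$|t|\le m$, the estimate $(h\circ x)(t)$ uses observed values only. The
following notions are those of \cite{D}.

\begin{definition}
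A class $\Y\subset\ell_2$ is \emph{recoverable} if there are $h_n\in\HH$ with
$\|x-h_n\circ x\|_{\ell_\infty}\to0$ for every $x\in\Y$. It is
\emph{uniformly recoverable} if the $h_n$ can be chosen so that this
convergence is uniform over $x\in\Y$.
\end{definition}

\section{The main results}
\subsection*{Classes of processes}
For a measurable weight $W\ge0$, put $w(z)=W(z^M)$ and
\[
\X(w)=\{x\in\ell_2:\ \av{w|X|}<+\infty\}.
\]
In \cite{D}, the weight is continuous on $\T\setminus\{-1\}$ and satisfies,
for all $\e\in(0,\pi)$,
\begin{equation}
b:=\inf W>0,\qquad \int_\e^\pi W\ew\,d\omega=+\infty. \label{W}
\end{equation}
The proof of Lemma 1 in \cite{D} also uses that $W$ is even. We state this
assumption explicitly, since the theorem is false without it (Example
\ref{exN}).

For $\delta\in(0,\pi]$, let
$J_\delta=\{e^{i\omega}:\pi-\delta\le|\omega|\le\pi\}$ and
\[
\rho(x,\delta)=\av{\Ind_{J_\delta}(z^M)\,w|X|}.
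\]
Thus $2\pi\rho(x,\delta)$ is the integral of $w|X|$ over the points within
arc distance $\delta/M$ of a root of $z^M=-1$. This set is called
$D_{\delta/M}$ in \cite{D}.

\begin{definition}\label{defU}
A class $\UU(w)\subset\X(w)$ is \emph{uniformly $w$-degenerate} if
$\sup_{x\in\UU(w)}\rho(x,\delta)\to0$ as $\delta\to0$.
\end{definition}

\subsection*{Recovering kernels and recoverability}
Let $V\ge0$ be a bounded measurable function on $\T$ with $\av V>0$, and let
$c=\Z^{-1}V$, so that $c(0)=\av V$. Define $h_V\in\ell_2$ by
\[
h_V(Mj)=-c(j)/c(0),\qquad j\in\ZZ\setminus\{0\},
\]
and $h_V(t)=0$ for all other $t$. Equivalently,
\begin{equation}
\Z h_V=1-V(z^M)/\av V. \label{HV}
\end{equation}
If $V$ is even, then $c$ is real, so $h_V\in\HH$.

\begin{lemma}\label{lem}
For every such $V$, even or not, and every $x\in\ell_2$,
\[
\|x-h_V\circ x\|_{\ell_\infty}\le\frac{\av{V(z^M)|X|}}{\av V}.
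\]
\end{lemma}

To state the theorem in full, we recall the kernels of \cite{D}. For $n>1$,
let $\e_n\in(0,1/n)$ solve
\begin{equation}
\int_{\pi-1/n}^{\pi-\e_n}W\ew\,d\omega=\pi-\frac1n. \label{en}
\end{equation}
There is exactly one solution, because the integral increases continuously
and strictly from $0$ to $+\infty$ as $\e_n$ decreases from $1/n$ to $0$. Put
$A_n=\{e^{i\omega}:\pi-1/n\le|\omega|\le\pi-\e_n\}$. Let $H_{1,n}$ equal $1$
outside $J_{1/n}$, $-W$ on $A_n$, and $0$ on $J_{1/n}\setminus A_n$. The
kernels are $h_{M,n}=\Z^{-1}[H_{1,n}(z^M)]$.

\begin{theorem}[Dokuchaev \cite{D}]\label{ThM}
Let $W$ be even and continuous on $\T\setminus\{-1\}$, and let (\ref{W})
hold. Then:
\begin{itemize}
\item[(i)] $\X(w)$ is recoverable;
\item[(ii)] every uniformly $w$-degenerate class $\UU(w)$ is uniformly
recoverable;
\item[(iii)] the kernels $h_{M,n}$ serve for both purposes: they belong to
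$\HH$, and $\|x-h_{M,n}\circ x\|_{\ell_\infty}\to0$ as $n\to+\infty$ for each
$x\in\X(w)$, uniformly over every class $\UU(w)$ as in (ii).
\end{itemize}
\end{theorem}

\subsection*{On the case of general weights}
The next result explains the role of evenness. It is not used in the proof of
Theorem \ref{ThM}.

\begin{theorem}\label{ThN}
Let $W:\T\to[0,+\infty)$ be any measurable function, and put
$W_*(z)=\min(W(z),W(\bar z))$. Then $\X(w)$ is recoverable if and only if
$\av{W_*}=+\infty$.
\end{theorem}

\begin{example}\label{exN}
Let $W\ew=1$ for $-\pi<\omega\le0$ and $W\ew=\pi/(\pi-\omega)$ for
$0\le\omega<\pi$. This weight is continuous away from $-1$ and satisfies
(\ref{W}). However, $W_*=1$ almost everywhere, so $\X(w)$ is not recoverable.
\end{example}

\section{An example}
Let $W\ew=1/\theta$, where $\theta=\pi-|\omega|$; this is the model weight of
\cite{D}. Take $c(j)=(-1)^j\max(1-|j|/n,0)$. Then $V$ is Fej\'er's kernel
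centred at $-1$, with $\av V=1$ and
\[
V\ew=\frac{\sin^2(n\theta/2)}{n\sin^2(\theta/2)}
\le\frac1{\sin(\theta/2)}\le\pi W\ew .
\]
Also, $V\to0$ pointwise away from $-1$ as $n\to+\infty$. By Lemma \ref{lem}
and dominated convergence, each $x\in\X(w)$ satisfies
\[
x(t)=\lim_{n\to+\infty}\sum_{0<|j|<n}(-1)^{j+1}
\Bigl(1-\frac{|j|}n\Bigr)x(t-Mj),
\]
uniformly in $t$. For this weight, therefore, finitely supported kernels with
rational coefficients suffice in (i).

\section{Proofs}
{\em Proof of Lemma \ref{lem}}. Multiply the $L_2$ expansion
$V(z^M)=\sum_jc(j)z^{-Mj}$ by $Xz^t$ and take the mean. This gives Parseval's
identity
\begin{equation}
\sum_{j\in\ZZ}c(j)\,x(t-Mj)=\av{V(z^M)Xz^t}. \label{P}
\end{equation}
The left side equals $\av V\,(x-h_V\circ x)(t)$, and the right side has
modulus at most $\av{V(z^M)|X|}$. $\Box$

\medskip
{\em Proof of Theorem \ref{ThM}}. For (i) and (ii), fix $\delta\in(0,\pi]$
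and take $V=\min(W,n)\Ind_{J_\delta}$. Then $h_V\in\HH$, and Lemma \ref{lem}
gives
\begin{equation}
\|x-h_V\circ x\|_{\ell_\infty}
\le\frac{\rho(x,\delta)}{\av{\min(W,n)\Ind_{J_\delta}}}. \label{E1}
\end{equation}
The numerator does not depend on $n$. The denominator tends to $+\infty$ by
(\ref{W}) and monotone convergence. This proves (i), and it proves (ii) when
$\delta$ is chosen so that $\rho(x,\delta)\le1$ on $\UU(w)$.

For (iii), take the bounded even function
\[
V=1-H_{1,n}=\Ind_{J_{1/n}}+W\Ind_{A_n}\le(1+b^{-1})W\Ind_{J_{1/n}}.
\]
By (\ref{en}), $\pi\av V=1/n+(\pi-1/n)=\pi$. Hence $h_{M,n}=h_V\in\HH$ by
(\ref{HV}), and Lemma \ref{lem} gives
\begin{equation}
\|x-h_{M,n}\circ x\|_{\ell_\infty}\le(1+b^{-1})\,\rho(x,1/n). \label{E2}
\end{equation}
The right side tends to $0$ for $x\in\X(w)$ because $w|X|$ is integrable. It
does so uniformly over $\UU(w)$ by Definition \ref{defU}. $\Box$

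\medskip
Since (iii) contains (i) and (ii), Lemma \ref{lem} and the last paragraph
already form a complete proof. The first paragraph shows that (i) and (ii) do
not need the construction (\ref{en}) at all.

Evenness served only to place the kernels in $\HH$. Without it, (\ref{E1})
still holds, with complex kernels vanishing for $|t|\le2m$. Estimate
(\ref{E2}) also remains valid, because for $V=1-H_{1,n}$ the left side of
(\ref{P}) is $(x-h_{M,n}\circ x)(t)$, whatever the value of $\av V$. Thus the
convergence assertions in (iii) are proved for every weight admitted by the
literal wording of \cite{D}.

\medskip
{\em Proof of Theorem \ref{ThN}}. If $\av{W_*}=+\infty$, apply Lemma
\ref{lem} to the even function $V=\min(W_*,n)\le W$. For $x\in\X(w)$ this
gives
\[
\|x-h_V\circ x\|_{\ell_\infty}\le\frac{\av{w|X|}}{\av{\min(W_*,n)}}\to0 .
\]

Now let $\av{W_*}<+\infty$. We adapt the observation, used for the lower
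bound in \cite[Proposition 2]{D17}, that an impulse at a missing time cannot
be seen. Set $X(z)=1$, $1/2$, or $0$ according as $w(z)$ is less than, equal
to, or greater than $w(\bar z)$. Then $w|X|\le W_*(z^M)$, so
$x=\Z^{-1}X\in\X(w)$. The Z-transform of $x+\bar x$ is $X(z)+X(\bar z)=1$.
Hence $\operatorname{Re}x(0)=1/2$ and $\operatorname{Re}x(t)=0$ for $t\ne0$.
Every $h\in\HH$ is real, so $\operatorname{Re}(h\circ x)(0)=h(0)/2=0$.
Therefore $\|x-h\circ x\|_{\ell_\infty}\ge1/2$ for all $h\in\HH$. $\Box$

\section{On robustness with respect to noise}
Let $x=x_0+\eta$, where $x_0,\eta\in\ell_2$ and
$\|x_0-h_V\circ x_0\|_{\ell_\infty}\le\e$. Put $N=\Z\eta$. Applying Lemma
\ref{lem} to the noise $\eta$, we obtain
\[
\|x-h_V\circ x\|_{\ell_\infty}\le\e+
\min\Bigl(\frac{\sup V}{\av V}\av{|N|},\ \|N\|_{L_\infty}\Bigr).
\]
The first term of the minimum is a bound of the kind found in
\cite[Section VI]{D}. The second does not depend on $V$. So, for noise with a
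bounded Z-transform, the additional error stays bounded as $n\to+\infty$ for
all the kernels $h_V$ used above.

\section{Discussion and future development}
Estimate (\ref{E1}) gives somewhat more than Theorem \ref{ThM}(ii). Under the
same assumptions on $W$, a class is uniformly recoverable as soon as
$\rho(x,\delta)$ is bounded on it for a single $\delta$.

The proof also accounts for the resemblance to (\ref{Km}) noted in \cite{D}.
The weight $W$ plays the part of $\phi^{-1}$, and the kernels in (\ref{E1})
are Kolmogorov's interpolators for truncations of $W$, dilated by $M$. For
even weights, the criterion in Theorem \ref{ThN} becomes $\av W=+\infty$,
which is (\ref{Km}) under this correspondence.

Necessary conditions for pathwise recoverability were asked for in \cite{D}.
Theorem \ref{ThN} provides one for the classes $\X(w)$ and kernels in $\HH$.
It does not address other classes of sequences or nonlinear recovery.

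\end{document}
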